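# A Short Proof of the Deterministic Identification Bounds for the MC ISI-Poisson Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusive molecular communication (MC) is often modelled by the discrete-time Poisson channel (DTPC) with inter-symbol interference (ISI). For codeword length $n$, $K=n^\kappa$ taps with $\kappa\in[0,1)$, and peak and average input constraints, Salariseddigh et al. bounded the deterministic identification (DI) capacity of this channel, on the scale $2^{(n\log n)R}$, between $\frac{1-\kappa}{4}$ and $\frac32+\kappa$. We give a short, self-contained proof of their theorem. As in their analysis, the symbol duration is fixed and the leading tap does not vanish with $n$. The codebook is a pigeonhole class of integer vectors, one Chebyshev estimate bounds both error types, and the converse counts the cells of a grid. Under the same assumptions, the proof gives the sharper bounds $\frac{1-\kappa}{2}$ and $\frac{1+\kappa}{2}$, the latter of which was known. If the sum of the taps is also bounded, it shows that the capacity equals $\frac12$.

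## 1 Introduction

An MC transmitter signals by releasing molecules, and a counting receiver records how many arrive in each time slot. Molecules may arrive several slots late, so each count depends on many inputs. The DTPC with ISI is a standard model for this situation [1]. In event-driven applications, the receiver often needs to decide only whether one particular message was sent. This is the identification problem of Ahlswede and Dueck [2], which is called deterministic when the encoder uses no randomness.

Salariseddigh, Jamali, Pereg, Boche, Deppe and Schober [3, Theorem 1] bounded the DI capacity of the DTPC with $n^\kappa$ taps between $\frac{1-\kappa}{4}$ and $\frac32+\kappa$. The purpose of this paper is to prove that theorem by elementary counting.

### 1.1 Related Work on Identification Capacity

DI codebooks for the memoryless DTPC grow as $2^{(n\log n)R}$ [4]. The extension to ISI in [3] combines a sphere packing with a quadratic decoder, and its converse estimates likelihood ratios. Identification of a set of target messages is treated in [5].

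Zhao, Colomer, Boche and Deppe [6], building on [7], lowered the upper bound to $\frac{1+\kappa}{2}$ using the Bhattacharyya coefficient and a volume comparison. Theirs is the simplest earlier converse we know. For achievability they refer to [3].

Without ISI, Boche, Deppe, Mahmoodi and Omidi [8] introduced layered spherical codes, decoded by projections, and reached rate $\frac38$ on the Gaussian channel. Colomer, Deppe, Boche and Winter refined these codes to attain the capacity $\frac12$, first for the Gaussian channel [9] and then for the memoryless Bernoulli and Poisson channels [10]. Their construction places spherical codes in nested orthogonal subspaces and estimates how the inner layers perturb the outer ones. In [10], a random rotation and an expurgation then fit the code into the input cube. Huffmann and Boche [11] obtained capacity $\frac12$ for additive Gaussian noise with memory using lattice theory; we have not compared their codebooks with ours in detail.

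We borrow several ideas. Testing one linear statistic per scale comes from [8–10], and the Bhattacharyya computation in our converse is that of [6]. We also use successive precoding in the manner of Tomlinson and Harashima–Miyakawa [12, 13], Gilbert's greedy argument [14], and Behrend's selection of integer vectors of equal norm [15]. Every step is proved below, and no result of these papers is assumed.

### 1.2 Contributions

Throughout, the symbol duration is fixed and the leading tap is bounded away from zero.

- ◆ **ISI Handled by Counting.** The inputs are chosen one at a time so that the output means lie on a grid. The argument uses only the leading tap and the sum of the taps, and no interference terms appear in the error analysis.
- ◆ **Codebook by Pigeonhole.** Lemma 1 shows that *every* subset of $\{0,\dots,n-1\}^n$ contains a large subset separated by a few linear tests. This replaces the packing densities, sphere volumes and fourth moments of [3]. It also avoids the spherical codes, nested subspaces and rotations of [9, 10].
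- ◆ **Converse Without Volumes.** The triangle inequality transfers the separation condition of [6] to the inputs. It then suffices to count grid cells.
- ◆ **Sharper Bounds.** The same proof doubles the lower bound of [3], and it determines the capacity when the taps have bounded sum. To our knowledge, both conclusions are new in the presence of ISI.

### 1.3 Organization

Section 2 defines the channel and the codes. Section 3 states and proves the theorem, and Section 4 lists some remaining questions.

### 1.4 Notations

We write $[\![n]\!]=\{1,\dots,n\}$ and $\mathbb N_0=\{0,1,2,\dots\}$. Vectors are bold, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. The logarithm $\log$ is binary. The symbols $\mathcal O$ and $\Omega$ refer to $n\to\infty$, with implied constants independent of $n$.

## 2 System Model and Preliminaries

We use the model and the code definition of [3].

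### 2.1 System Model

The channel $\mathcal P$ has $K$ taps $\rho_k=p_kT_s$, $0\le k<K$, where $T_s>0$ is the symbol duration and $p_k\in(0,1]$. An input $\mathbf x=(x_1,\dots,x_n)$ must satisfy

$$0\le x_t\le P_{\max}\quad(t\in[\![n]\!]),\qquad \frac1n\sum_{t=1}^n x_t\le P_{\rm avg}. \tag{1}$$

Put $x_t=0$ for $t\notin[\![n]\!]$, and let $\bar n=n+K-1$. Given $\mathbf x$, the outputs $Y_1,\dots,Y_{\bar n}$ are independent Poisson variables with means

$$\mu_t(\mathbf x)=\lambda+\sum_{k=0}^{K-1}\rho_kx_{t-k}. \tag{2}$$

Their joint law is denoted by $V^{\bar n}(\cdot\,|\,\mathbf x)$.

The positive numbers $\lambda,T_s,P_{\max},P_{\rm avg}$ do not depend on $n$. The analysis in [3] also treats $\rho_0$ as a constant. We allow all taps to vary with $n$, provided that $\rho_0=\Omega(1)$. No normalization of the $p_k$ is assumed, so the total gain

$$S=\sum_{k=0}^{K-1}\rho_k$$

can be as large as $T_sK$.

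### 2.2 DI Coding for the DTPC

**Definition 1 (ISI-Poisson DI Code).** An $(n,M,K,e_1,e_2)$ DI code assigns to each of $M$ messages $i$ a codeword $\mathbf c_i$ satisfying (1) and a decoding region $\mathcal T_i\subseteq\mathbb N_0^{\bar n}$. For all $i$ and all $j\ne i$, the type I and type II error probabilities must satisfy

$$P_{e,1}(i)=1-V^{\bar n}(\mathcal T_i\,|\,\mathbf c_i)\le e_1,\qquad P_{e,2}(i,j)=V^{\bar n}(\mathcal T_j\,|\,\mathbf c_i)\le e_2 .$$

A rate $R$ is achievable if, for all $e_1,e_2>0$, such codes with $M\ge2^{(n\log n)R}$ exist for all large $n$. The DI capacity $\mathbb C_{DI}(\mathcal P)$ is the supremum of the achievable rates.

## 3 DI Capacity of the DTPC

We state the bounds first and then prove each in turn.

### 3.1 Main Results

**Theorem 1.** *Let $\mathcal P$ be the channel of Section 2.1, with fixed $T_s$, leading tap $\rho_0=\Omega(1)$, and $K=\mathcal O(n^\kappa)$ taps, where $\kappa\in[0,1)$. Let $s\in[0,\kappa]$ be such that $S=\mathcal O(n^s)$. Then, under the constraints (1),*

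$$\frac{1-s}{2}\le\mathbb C_{DI}(\mathcal P)\le\frac{1+s}{2}. \tag{3}$$

*The choice $s=\kappa$ is always admissible. In particular,*

$$\frac{1-\kappa}{4}\le\mathbb C_{DI}(\mathcal P)\le\frac32+\kappa. \tag{4}$$

*Proof.* The two bounds in (3) are proved in Sections 3.2 and 3.3. Since $S\le T_sK$, we may take $s=\kappa$, and (4) follows. ∎

Inequality (4) is Theorem 1 of [3].

**Remark 1 (Leading Tap).** The lower bound in (4) cannot hold without some condition on the size of the taps. If $p_k=n^{-2}$ for all $k$, then $nS=\mathcal O(1)$. The bound (12) below, which holds for all taps, then gives $M=2^{\mathcal O(n)}$, so no positive rate is achievable. The corollaries of [3] on rates per second let $T_s$ shrink with $n$, and we make no claim about them.

**Corollary 1 (Bounded Total Gain).** *Under the assumptions of Theorem 1, if $S$ is bounded, then $\mathbb C_{DI}(\mathcal P)=\frac12$. This applies when $K$ is constant, and for every $\kappa\in[0,1)$ when $\sum_kp_k\le1$, as for an absorbing receiver.*

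*Proof.* Take $s=0$ in (3). ∎

For $K=1$, this recovers the Poisson capacity found in [10].

### 3.2 Achievability

The proof has two steps. **Step 1:** We count inputs whose output means lie on a grid, and select a codebook among them by pigeonhole. **Step 2:** We decode by linear tests and apply Chebyshev's inequality.

#### Codebook construction

Fix an integer $L>4/(1-s)$, and set

$$A=\min(P_{\rm avg},P_{\max}),\qquad \sigma=\sqrt{\lambda+AS},\qquad q=\lceil n^{1/L}\rceil,\qquad \Delta=\frac{q^2\sigma}{\sqrt n}.$$

Every $\mathbf x\in[0,A]^n$ satisfies (1) and has $\mu_t(\mathbf x)\le\sigma^2$ for all $t$. Let $\mathcal U$ be the set of $\mathbf u\in\mathbb N_0^n$ for which some input $\mathbf c_{\mathbf u}\in[0,A]^n$ gives

$$\mu_t(\mathbf c_{\mathbf u})=\lambda+\Delta u_t\qquad\text{for all }t\in[\![n]\!]. \tag{5}$$

To count $\mathcal U$, choose the input symbols in order. Once $x_1,\dots,x_{t-1}$ are fixed, varying $x_t$ over $[0,A]$ leaves the earlier means unchanged and moves $\mu_t-\lambda$ over an interval of length $\rho_0A$ in $[0,\infty)$. This interval contains at least $\lfloor\rho_0A/\Delta\rfloor$ multiples of $\Delta$. Hence

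$$|\mathcal U|\ge\lfloor\rho_0A/\Delta\rfloor^n. \tag{6}$$

Moreover, $u_t\le\sigma^2/\Delta\le\sigma\sqrt n$, and $\sigma=\mathcal O(n^{s/2})$ with $s<1$. Thus $\mathcal U\subseteq\{0,\dots,n-1\}^n$ for large $n$.

For $0\le\ell\le L$, split $\mathbf u/q^\ell$ into its integer and fractional parts:

$$\mathbf u/q^\ell=\mathbf z_\ell(\mathbf u)+\mathbf f_\ell(\mathbf u),\qquad \mathbf z_\ell(\mathbf u)\in\mathbb Z^n,\quad \mathbf f_\ell(\mathbf u)\in[0,1)^n .$$

The fractional parts will be the decoder's test vectors.

**Lemma 1.** *Every set $\mathcal U\subseteq\{0,\dots,n-1\}^n$ has a subset $\mathcal U^*$ of size at least $|\mathcal U|/(48^nn^3)^L$ with the following property. For any distinct $\mathbf u,\mathbf u'\in\mathcal U^*$, there is an $\ell\in[\![L]\!]$ such that*

$$\langle\mathbf f_\ell(\mathbf u),\mathbf u-\mathbf u'\rangle\ge\frac{n}{2q}. \tag{7}$$

*Proof.* The number of $\mathbf z\in\mathbb Z^n$ with $\|\mathbf z\|\le2\sqrt n$ is at most

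$$\sum_{\mathbf z\in\mathbb Z^n}2^{4n-\|\mathbf z\|^2}\le16^n\Big(\sum_{k\in\mathbb Z}2^{-|k|}\Big)^n=48^n .$$

So each point of $\{0,\dots,n-1\}^n$ has fewer than $48^n$ other points within distance $2\sqrt n$. We can therefore colour these points greedily with $48^n$ colours so that distinct points of the same colour are more than $2\sqrt n$ apart.

Label each $\mathbf u\in\mathcal U$ by

- the colours of $\mathbf z_0(\mathbf u),\dots,\mathbf z_{L-1}(\mathbf u)$, and
- the norms of $\mathbf f_1(\mathbf u),\dots,\mathbf f_L(\mathbf u)$.

The vector $q^\ell\mathbf f_\ell(\mathbf u)=\mathbf u\bmod q^\ell$ has entries in $\{0,\dots,n-1\}$, so its squared norm is a non-negative integer below $n^3$. Hence there are at most $(48^nn^3)^L$ labels. Let $\mathcal U^*$ be a largest class of vectors with the same label.

Take distinct $\mathbf u,\mathbf u'\in\mathcal U^*$, and mark the parts of $\mathbf u'$ with primes. We have $\mathbf z_0\ne\mathbf z_0'$, while $\mathbf z_L=\mathbf z'_L=\mathbf 0$ because $q^L\ge n$. So for some $\ell\in[\![L]\!]$,

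$$\mathbf z_{\ell-1}\ne\mathbf z'_{\ell-1}\qquad\text{and}\qquad\mathbf z_\ell=\mathbf z'_\ell .$$

The vectors $\mathbf z_{\ell-1}$ and $\mathbf z'_{\ell-1}$ are distinct and have the same colour, so

$$\frac{\|\mathbf u-\mathbf u'\|}{q^{\ell-1}}\ge\|\mathbf z_{\ell-1}-\mathbf z'_{\ell-1}\|-\|\mathbf f_{\ell-1}-\mathbf f'_{\ell-1}\|\ge2\sqrt n-\sqrt n=\sqrt n .$$

From $\mathbf z_\ell=\mathbf z'_\ell$ we get $\mathbf u-\mathbf u'=q^\ell(\mathbf f_\ell-\mathbf f'_\ell)$. Since $\|\mathbf f_\ell\|=\|\mathbf f'_\ell\|$, it follows that

$$\langle\mathbf f_\ell,\mathbf u-\mathbf u'\rangle=\frac{q^\ell}{2}\|\mathbf f_\ell-\mathbf f'_\ell\|^2=\frac{\|\mathbf u-\mathbf u'\|^2}{2q^\ell}\ge\frac{nq^{\ell-2}}{2}\ge\frac n{2q}.\qquad∎$$

We take $\mathcal U^*$ as the message set. By the choice of $L$, the ratio $\rho_0A/\Delta=\Omega\big(n^{(1-s)/2-2/L}\big)$ tends to infinity. Thus (6) and Lemma 1 show that $M=|\mathcal U^*|$ satisfies

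$$\log M\ge\Big(\frac{1-s}{2}-\frac2L\Big)n\log n-\mathcal O(n). \tag{8}$$

#### Encoding

Message $\mathbf u\in\mathcal U^*$ is sent as the input $\mathbf c_{\mathbf u}$ of (5).

#### Decoding

Let $\tau=n\Delta/(4q)=q\sigma\sqrt n/4$, and write $f_{\ell,t}(\mathbf u)$ for the $t$-th entry of $\mathbf f_\ell(\mathbf u)$. Define

$$T_\ell(\mathbf y;\mathbf u)=\sum_{t=1}^nf_{\ell,t}(\mathbf u)\,(y_t-\lambda-\Delta u_t),$$

$$\mathcal T_{\mathbf u}=\big\{\mathbf y\in\mathbb N_0^{\bar n}:\ |T_\ell(\mathbf y;\mathbf u)|\le\tau\ \text{ for all }\ell\in[\![L]\!]\big\}.$$

The last $K-1$ outputs are not used.

#### Error Analysis

Suppose that $\mathbf u'$ is sent and $\mathbf u$ is tested. By (5), the statistic $T_\ell=T_\ell(\mathbf Y;\mathbf u)$ has mean

$$\mathbb E[T_\ell]=-\Delta\langle\mathbf f_\ell(\mathbf u),\mathbf u-\mathbf u'\rangle .$$

The $Y_t$ are independent with variances $\mu_t(\mathbf c_{\mathbf u'})\le\sigma^2$, and the weights lie in $[0,1)$. So $\operatorname{Var}[T_\ell]\le n\sigma^2$, and Chebyshev's inequality gives

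$$\Pr\big(|T_\ell-\mathbb E[T_\ell]|\ge\tau\big)\le\frac{n\sigma^2}{\tau^2}=\frac{16}{q^2}. \tag{9}$$

*Type I.* If $\mathbf u'=\mathbf u$, all $L$ means are zero. By (9) and the union bound, $P_{e,1}\le16L/q^2$.

*Type II.* If $\mathbf u'\ne\mathbf u$, then (7) provides an $\ell$ with $\mathbb E[T_\ell]\le-2\tau$. Acceptance requires $T_\ell\ge-\tau$, so (9) gives $P_{e,2}\le16/q^2$.

Both bounds are uniform in the messages, and they tend to zero because $L$ is fixed and $q\to\infty$. By (8), every rate below $\frac{1-s}{2}-\frac2L$ is achievable. Since $L$ can be arbitrarily large, the lower bound in (3) follows. ∎

### 3.3 Converse Proof

There are again two steps. **Step 1:** We show that the square roots of any two codewords are separated in some coordinate. **Step 2:** We count the cells of the corresponding grid.

**Lemma 2.** *Consider a DI code for $\mathcal P$ with $e_1=e_2=\frac1{16}$. For any two messages $i\ne j$, there is a $t\in[\![n]\!]$ such that*

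$$\big|\sqrt{c_{i,t}}-\sqrt{c_{j,t}}\big|>\frac1{\sqrt{nS}} .$$

*Proof.* Put $D=\sum_{t=1}^{\bar n}\big(\sqrt{\mu_t(\mathbf c_i)}-\sqrt{\mu_t(\mathbf c_j)}\big)^2$. Two Poisson laws with means $a$ and $b$ satisfy

$$\sum_{y\ge0}\sqrt{\frac{e^{-a}a^y}{y!}\cdot\frac{e^{-b}b^y}{y!}}=e^{-(a+b)/2+\sqrt{ab}}=e^{-(\sqrt a-\sqrt b)^2/2}.$$

Multiplying over $t$, we obtain

$$e^{-D/2}=\sum_{\mathbf y}\sqrt{V^{\bar n}(\mathbf y|\mathbf c_i)\,V^{\bar n}(\mathbf y|\mathbf c_j)}\le\sqrt{e_2}+\sqrt{e_1}=\frac12, \tag{10}$$

where the inequality is Cauchy–Schwarz, applied separately on $\mathcal T_i$ and on its complement. Hence $D\ge2\ln2>1$.

By (2), $\sqrt{\mu_t(\mathbf x)}$ is the Euclidean norm of the vector $\big(\sqrt\lambda,\sqrt{\rho_0x_t},\dots,\sqrt{\rho_{K-1}x_{t-K+1}}\big)$. The reverse triangle inequality therefore gives

$$1<D\le\sum_{t=1}^{\bar n}\sum_{k=0}^{K-1}\rho_k\big(\sqrt{c_{i,t-k}}-\sqrt{c_{j,t-k}}\big)^2=S\sum_{t=1}^n\big(\sqrt{c_{i,t}}-\sqrt{c_{j,t}}\big)^2. \tag{11}$$

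So some term of the last sum exceeds $1/(nS)$. ∎

By Lemma 2, the integer vectors $\big(\lfloor\sqrt{nSc_{i,t}}\rfloor\big)_{t\in[\![n]\!]}$ of different messages are different. Their entries lie between $0$ and $\sqrt{nSP_{\max}}$. Every code with $e_1=e_2=\frac1{16}$ thus has

$$M\le\big(1+\sqrt{nSP_{\max}}\big)^n. \tag{12}$$

Since $S=\mathcal O(n^s)$, this yields $\log M\le\frac{1+s}{2}\,n\log n+\mathcal O(n)$. No rate above $\frac{1+s}{2}$ is achievable, which is the upper bound in (3). ∎

## 4 Summary and Future Directions

We proved the capacity bounds of [3], in the sharper form (3), for a fixed symbol duration and a non-vanishing leading tap. Precoding turns the channel into a set of integer vectors observed in noise. Lemma 1 applies to any such set, so the shape that the ISI gives it never has to be examined. When the total gain is bounded, the two bounds meet at $\frac12$.

Two questions are not settled here.

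- **Growing Total Gain.** For $s>0$, the bounds in (3) differ. It remains to determine the capacity as a function of the tap profile.
- **Explicit Codes.** Given the target vector, the decoder computes only $L$ inner products. The message set, however, is obtained by pigeonhole, and an efficient encoder would require a way to enumerate it.
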